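# Foresight on Fading Paper and on Dirty Paper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a memoryless channel with i.i.d. states known only to the transmitter, an average cost constraint, and a zero-cost input. We ask how much can be gained by knowing the states non-causally rather than causally. Suppose that the output distribution under the zero-cost input does not depend on the state, as in a fading channel. Then non-causal knowledge at most doubles the capacity per unit cost, and the factor 2 is best possible. Under the same assumption it multiplies the capacity at every cost level by at most an absolute constant. We place the best such constant between 2.1 and 100.

Without this assumption no constant factor holds, and we find the exact worst case instead. The causal and non-causal capacities, in nats, always satisfy
$$C_{\rm c}\ \ge\ \sup_{0\le\alpha<1}\{\alpha(C_{\rm nc}+\gamma)-\ln\Gamma(1-\alpha)\},$$
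where $\gamma$ is Euler's constant. Over channels with costs, this bound cannot be improved at any value of $C_{\rm nc}$. None of these bounds depends on the alphabet sizes.

## 1 Introduction

Consider a fading channel
$$Y_i=\psi(H_iX_i,N_i),\qquad i=1,2,\ldots \tag{1}$$
The gains $H_i$ are i.i.d. and known to the transmitter alone, and the noise $N_i$ is i.i.d. and independent of them. The function $\psi$ is arbitrary, so it may include a quantizer or a photon counter. The input may be peak-limited. In any such channel, a silent transmitter leaves no trace of the state at the output. On dirty paper, where the state is added to the input, this is false.

More generally, let $P_{Y|XS}$ be a memoryless channel on standard Borel alphabets, with i.i.d. states of law $P_S$. Input $x$ costs $b(x)\in[0,\infty)$, and an input "0" has cost zero. Let $P_0$ be the output law when 0 is sent. We call the channel **fading paper** if
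$$P_{Y|XS}(\cdot\,|\,0,s)=P_0\quad\text{for every state } s. \tag{2}$$

At average cost $B$, the capacities with causal and non-causal channel state information (CSI) are
$$C_{\rm c}(B)=\sup I(Z;Y),\qquad C_{\rm nc}(B)=\sup\,[I(U;Y)-I(U;S)]. \tag{3}$$
In the first supremum, $Z$ is independent of $S$ and $X$ is drawn given $(Z,S)$. The second is over all $P_{UX|S}$ with $U$ finite-valued. Both require $\mathbb E\,b(X)\le B$. For finite alphabets these are the theorems of Shannon [1] and of Gel'fand and Pinsker [2]. For other alphabets we take (3) as the definition. The capacities per unit cost [3] are
$$\bar C_{\rm c}=\sup_{B>0}C_{\rm c}(B)/B,\qquad \bar C_{\rm nc}=\sup_{B>0}C_{\rm nc}(B)/B .$$

Liu and Viswanath [4] found a formula for $\bar C_{\rm nc}$, and Borade and Zheng [5] found one for $\bar C_{\rm c}$. Borade and Zheng observed that the two agree for Gaussian channels with fading or with additive interference, and they gave a sufficient condition for agreement. Their condition asks that the optimal state law of [4] be essentially proportional to $P_S$ on its support. This raises the question of how far apart the two quantities can be, and of whether fading paper and dirty paper differ in this respect.

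The general comparisons we know of are additive. Jafar [6] showed that $C_{\rm nc}-C_{\rm c}\le H(S)$. Li and El Gamal [7, Sec. V] used their strong functional representation lemma to convert a non-causal scheme into a causal one at a loss of $\log_2(I(U;S)+1)+4$, all in bits. The constant 4 has since been lowered, for example in [8]. These losses can be arbitrarily large at a given capacity. They also do not shrink to zero with the cost, so they give no information about capacity per unit cost. For additive Gaussian noise with known interference, channel-specific bounds are given in [9].

The bounds below involve only the two capacities. Section 2 proves that $\bar C_{\rm nc}\le2\bar C_{\rm c}$ on fading paper, and that channels of the form (1) approach the factor 2. Section 3 proves a constant-factor bound on fading paper at every cost. Section 4 drops (2) and determines the smallest $C_{\rm c}$ compatible with a given $C_{\rm nc}$. The last section gives a condition for $\bar C_{\rm c}=\bar C_{\rm nc}$ that needs no proportionality.

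## 2 A threshold scheme

All rates are in nats. We write $\mu[h]=\int h\,d\mu$ and $\phi(x)=x\ln x-x+1$, so that $D(R'\|R)=R[\phi(dR'/dR)]$. We use the Donsker–Varadhan inequality
$$D(R'\|R)\ge R'[h]-\ln R[e^h].$$

When bounding $C_{\rm nc}$ from above we may assume that the output alphabet is finite. Indeed, $I(U;Y)$ is the supremum of its values over finite output quantizers. Quantizing preserves (2) and cannot increase $C_{\rm c}$.

A *strategy* is a possibly randomized map from states to inputs. By [5, Thm. 2], $\bar C_{\rm c}$ is the least constant such that every strategy of finite mean cost satisfies
$$D(\text{output law}\,\|\,P_0)\le \bar C_{\rm c}\cdot(\text{mean cost}). \tag{4}$$
This holds for general alphabets. For one direction, use the strategy with probability $\eta\to0$ and send 0 otherwise. For the other, use $I(Z;Y)\le\mathbb E\,D(P_{Y|Z}\|P_0)$.

A non-causal transmitter can arrange for the state and input to have some joint law $Q$ at the times it selects. Let $q=dQ_S/dP_S$, and let $Q_Y$ be the resulting output law. We imitate $Q$ causally by a family of strategies, one for each $t>0$:

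> If $q(S)>t$, draw $X$ from $Q_{X|S}$. Otherwise send 0.

For the strategy with threshold $t$, let $\beta_t$ be the mean cost, let $p_t=P(q(S)>t)$, and let $\sigma_t(\cdot)=P(q(S)>t,\ Y\in\cdot)$. Since $\int_0^\infty 1\{q>t\}\,dt=q$,
$$\int_0^\infty p_t\,dt=1,\qquad\int_0^\infty\sigma_t\,dt=Q_Y,\qquad\int_0^\infty\beta_t\,dt=\mathbb E_Q\,b(X). \tag{5}$$
So the family as a whole costs exactly as much as $Q$. We show that it keeps at least half of the information. This rests on the following inequality, proved in the Appendix.

**Lemma 1.** *Let $V$ be a positive random variable with finitely many values. For $a\ge0$ put*
$$\tau(a)=\mathbb E\ln\max(V,a),\qquad \Lambda(a)=\ln\mathbb E\max(V,a)-\tau(a),\qquad t_0=e^{2\tau(0)}.$$
*Let $a(t)=0$ for $t\le t_0$. For $t>t_0$, let $a(t)$ be the unique solution of $e^{2\tau(a)}=t$. Then*
$$2\int_0^\infty\Lambda(a(t))\,dt\le\mathbb EV^2-t_0 .$$

Fix an output law $R\gg Q_Y$ and put $R_t=\sigma_t+(1-p_t)R$. Take a positive function $v$ on the outputs with $R[v^2]=1$, and let $V=v(Y)$ with $Y\sim R$. The function $h_t=\ln\max(v,a(t))$ satisfies
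$$2h_t\ge\ln v^2,\qquad 2R[h_t]=\ln\max(t,t_0),\qquad \ln R[e^{h_t}]=R[h_t]+\Lambda(a(t)).$$
The Donsker–Varadhan inequality therefore gives
$$2D(R_t\|R)\ \ge\ \sigma_t[\ln v^2]-p_t\ln\max(t,t_0)-2\Lambda(a(t)). \tag{6}$$

We integrate (6) over $t$. By (5), the first term gives $Q_Y[\ln v^2]$. For the second, note that
$$\int_0^q\ln\max(t,t_0)\,dt=q\ln q-q+\int_0^q\Big(\ln\frac{t_0}{t}\Big)_+dt\le q\ln q-q+t_0 .$$
Averaging over $P_S$ gives $\int p_t\ln\max(t,t_0)\,dt\le D(Q_S\|P_S)-1+t_0$. By Lemma 1, $2\int\Lambda(a(t))\,dt\le1-t_0$. The constants cancel. The supremum of $Q_Y[\ln v^2]$ over $v$ is $D(Q_Y\|R)$, so
$$D(Q_Y\|R)-D(Q_S\|P_S)\le2\int_0^\infty D(R_t\|R)\,dt. \tag{7}$$

Now take any non-causal scheme $P_{UX|S}$ of finite cost. Apply the construction to $Q=P_{SX|U=u}$ for each $u$ of positive probability. The density is $q_u(s)=P(u|s)/P(u)\le1/P(u)$. Index the strategies by $\omega=(u,t)$ with $0<t<1/P(u)$, and give these pairs the finite measure $\nu=P_U\times dt$.

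For every $R\gg P_Y$ we have $I(U;Y)\le\sum_uP(u)D(P_{Y|U=u}\|R)$. Hence (7) yields
$$I(U;Y)-I(U;S)\le2\int D\big(\sigma_\omega+(1-p_\omega)R\,\big\|\,R\big)\,d\nu(\omega). \tag{8}$$

Assume now that the channel is fading paper. Then $\sigma_\omega+(1-p_\omega)P_0$ is exactly the output law of strategy $\omega$. If $\bar C_{\rm c}<\infty$, then (4) forces $\sigma_\omega\ll P_0$, and so $P_Y\ll P_0$. Taking $R=P_0$ in (8) and using (4) and (5), we get
$$I(U;Y)-I(U;S)\le2\bar C_{\rm c}\int\beta_\omega\,d\nu=2\bar C_{\rm c}\,\mathbb E\,b(X).$$
This proves the first half of the following theorem.

**Theorem 1.** *On fading paper, $\bar C_{\rm nc}\le2\,\bar C_{\rm c}$. No smaller constant works, even for channels of the form (1) with finite alphabets and binary output.*

*Proof of tightness:* Let $X\ge0$ and $b(x)=x$. Consider a threshold detector with false alarms,
$$Y=\max(1\{HX\ge1\},\,N),\qquad N\sim{\rm Bernoulli}(\epsilon).$$
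Say that the transmitter *fires* when $HX\ge1$. The price of firing is $T=1/H$. Fix $L\ge1$ and $\epsilon=e^{-2L}$. Let $T$ have density $\epsilon e^x$ on $(0,L)$, and let $H=0$ with the remaining probability.

Suppose a strategy fires with probability $\epsilon z$, so that $1+z\le e^L$. Firing at the lowest prices is cheapest, so the cost is at least
$$\epsilon\int_0^{\ln(1+z)}xe^x\,dx=\epsilon\,\phi(1+z).$$
The divergence of its output from $P_0$ is
$$\epsilon\,\phi(1+(1-\epsilon)z)+(1-\epsilon)\,\phi(1-\epsilon z)\le\epsilon\,\phi(1+z)+\epsilon^2z^2 ,$$
where we used $\phi(1+x)\le x^2$. Since $\phi''\ge e^{-L}$ on $[1,e^L]$, we have $z^2\le2e^L\phi(1+z)$. Thus $\bar C_{\rm c}\le1+2e^{-L}$.

For the non-causal scheme, let $Q$ give $T$ the density $e^{-x}/(1-e^{-L})$ on $(0,L)$. Then $q$ is bounded. Let $U=1$ with probability $\eta q(S)$ and $U=0$ otherwise. Send $X=T$ when $U=1$, and send 0 when $U=0$. The cost is $\eta\,\mathbb E_QT$. As $\eta\to0$,
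$$\frac{I(U;Y)}\eta\to\ln\frac1\epsilon,\qquad\frac{I(U;S)}\eta\to D(Q_S\|P_S)=\ln\frac1\epsilon-2\,\mathbb E_QT-\ln(1-e^{-L}).$$
Hence $\bar C_{\rm nc}\ge2+\ln(1-e^{-L})/\mathbb E_QT$, which tends to 2 as $L\to\infty$.

To make the alphabets finite, round $T$ up to a fine grid and restrict $X$ to that grid and 0. Prices only rise, so the causal bound survives. The divergence $D(Q_S\|P_S)$ does not increase, and $\mathbb E_QT$ grows by at most the mesh. ∎

**Remark 1:** Condition (2) cannot be dropped. Take binary dirty paper, $Y=X\oplus S$ with $S$ uniform and $b(x)=x$. Formula (4) gives $\bar C_{\rm c}=2\ln2$. For $B\le1/2$, the choice $U=Y$ with $X\sim{\rm Bernoulli}(B)$ independent of $S$ achieves the binary entropy of $B$. So $\bar C_{\rm nc}=\infty$.

## 3 Capacity at a fixed cost

Theorem 1 needs only the best single threshold strategy, used very rarely. At a fixed cost we must use many of them at once, and several may want to transmit in the same state. We attach random signs to the strategies so that these collisions cancel on average.

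**Theorem 2.** *On fading paper, $C_{\rm nc}(B)\le100\,C_{\rm c}(B/3)$ for every $B\ge0$.*

Taking $b\equiv0$, this covers the unconstrained capacity of any channel that has one input letter unaffected by the state.

*Proof:* Fix a non-causal scheme of cost at most $B$ and output law $P_Y$. Let $\nu,\sigma_\omega,p_\omega$ be as in Section 2. Put
$$\theta=\frac{1-e^{-1}}2<\frac13,\qquad R=\theta P_Y+(1-\theta)P_0,\qquad C=C_{\rm c}(\theta B).$$
On the support of $R$, define
$$d_\omega=\frac{\sigma_\omega-p_\omega P_0}{R},\qquad g=\frac{P_0}R-1 .$$
Then (8) reads
$$I(U;Y)-I(U;S)\le2\int R[\phi(1+d_\omega+p_\omega g)]\,d\nu. \tag{9}$$

Let $\chi(x)=\sup_h\{xh-\cosh h+1\}=\int_0^x\operatorname{arsinh}w\,dw$. This function is even and convex, and $\chi''(x)=(1+x^2)^{-1/2}$. So $\chi(x)/x^2$ decreases in $|x|$, starting from $1/2$. Together with convexity, this gives
$$\chi(x)\le\frac{x^2}2,\qquad\chi(\theta x)\ge\theta^2\chi(x),\qquad\chi(x+x')\le\frac{\chi(x)}{1-\theta}+\frac{\chi(x')}\theta. \tag{10}$$
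We also have
$$\phi(1+x)\le\tfrac94\chi(x)\qquad(x\ge-1). \tag{11}$$
For $x\ge0$, (11) follows by comparing second derivatives. For $-1\le x<0$, use $\phi(1+x)\le x^2$ and $\chi(x)\ge\chi(1)x^2$, where $\chi(1)=0.467\ldots>4/9$.

We bound the contributions of $d_\omega$ and of $g$ to (9) by two causal schemes.

*First scheme.* Let $Z$ be a Poisson process $\{\omega_i\}$ of intensity $\nu$, together with independent fair signs $\xi_i=\pm1$. Call $\omega=(u,t)$ *eligible* in state $s$ if $q_u(s)>t$. In every state the eligible set has measure $\sum_uP(u)q_u(s)=1$.

The transmitter picks an eligible point $\omega_J=(u,t)$ uniformly at random, without looking at the signs. If $\xi_J=+1$, it draws $X$ from $P_{X|U=u,S}$. If $\xi_J=-1$, or if no point is eligible, it sends 0.

Given the state, a point is picked with probability $2\theta$, and its law is then $\nu$ restricted to the eligible set. By (5) and (2), the cost is at most $\theta B$ and the output $Y'$ has law $R$.

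Let $h_\omega=\operatorname{arsinh}(\theta d_\omega)$. These functions are uniformly bounded because the output alphabet is finite. Define
$$f(Z,y)=\sum_i\xi_ih_{\omega_i}(y)-\int(\cosh h_\omega(y)-1)\,d\nu .$$
The exponential formula for Poisson processes gives $\mathbb E\,e^{f(Z,y)}=1$ for each fixed $y$. So $I(Z;Y')\ge\mathbb Ef(Z,Y')$ by the Donsker–Varadhan inequality.

Given the unsigned points, $J$ and $Y'$, the signs $\xi_i$ with $i\ne J$ are still fair. Their terms therefore have mean zero. By (2), the picked point contributes $\theta\int(\sigma_\omega[h_\omega]-p_\omega P_0[h_\omega])\,d\nu$. Hence
$$C\ge\int R[\theta d_\omega h_\omega-\cosh h_\omega+1]\,d\nu=\int R[\chi(\theta d_\omega)]\,d\nu\ge\theta^2\int R[\chi(d_\omega)]\,d\nu. \tag{12}$$

*Second scheme.* Let $Z\sim{\rm Bernoulli}(\theta)$. Draw $X$ from $P_{X|S}$ when $Z=1$, and send 0 otherwise. This shows that $C\ge(1-\theta)D(P_0\|R)$.

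Since $1+g\le1/(1-\theta)$, Taylor's theorem gives $\phi(1+g)\ge(1-\theta)g^2/2$. Convexity gives $\chi(p_\omega g)\le p_\omega\chi(g)$, and $\int p_\omega\,d\nu=1$. Therefore
$$\int R[\chi(p_\omega g)]\,d\nu\le\tfrac12R[g^2]\le\frac{D(P_0\|R)}{1-\theta}\le\frac C{(1-\theta)^2}. \tag{13}$$

Combining (9)–(13),
$$I(U;Y)-I(U;S)\le\frac92\Big(\frac1{\theta^2(1-\theta)}+\frac1{\theta(1-\theta)^2}\Big)C=\frac{72\,C}{(1-e^{-2})^2}\le100\,C .\qquad∎$$

**Remark 2:** We have not determined the best constant in $C_{\rm nc}(B)\le K\,C_{\rm c}(B)$ on fading paper, but it is larger than the 2 of Theorem 1.

To see this, let the transmitter either stay silent or place a bid $x\ge0$ at cost $x$. The output is 1 if a bid of at least $T$ is placed, and 0 otherwise. On $[0,10]$ the state $T$ has law $\epsilon m$, where $m$ has an atom of mass $e$ at 0 and density $e^x$ on $(1,10)$. With the remaining probability, $T=\infty$.

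A strategy with $P(Y=1)=\epsilon z$ costs at least $\epsilon(z\ln z-z)$. Its divergence from ${\rm Bernoulli}(\epsilon)$ is $\epsilon\phi(z)+O(\epsilon^2)$. Thus $C_{\rm c}(B)\le B+\epsilon+O(\epsilon^2)$.

Non-causally, bid $T$ with probability $1/(1+e^{2.1T})$ and take $U=Y$. If $B$ is the resulting cost, the rate is
$$H(Y|T)=2.1B+\epsilon\int\ln(1+e^{-2.1x})\,dm\ge2.1B+2.17\,\epsilon .$$
The last step uses $\ln(1+w)\ge w-w^2/2$ on the continuous part of $m$. For small $\epsilon$, the ratio of the capacities exceeds 2.1.

## 4 General channels with states

We now drop assumption (2). Define
$$\ell(\alpha)=\ln\Gamma(1-\alpha)-\gamma\alpha,\qquad G(r)=\sup_{0\le\alpha<1}\{\alpha r-\ell(\alpha)\}\quad(r\ge0),$$
with $G(\infty)=\infty$. A unit exponential variable $E$ satisfies $\mathbb E\ln E=-\gamma$ and $\mathbb EE^{-\alpha}=\Gamma(1-\alpha)$. So $G$ is the upper-tail rate function of the centered Gumbel variable $-\ln E-\gamma$.

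**Theorem 3.** *For every channel and every $B\ge0$,*
$$C_{\rm c}(B)\ge G(C_{\rm nc}(B)).$$
*Conversely, for every $r>0$ there is a sequence of finite-alphabet channels, with costs and budgets, along which $(C_{\rm nc},C_{\rm c})\to(r,G(r))$.*

*Proof:* We use the exponential representation of Li and El Gamal [7, Remark 1]. As in the Poisson matching lemma of Li and Anantharam [8], the same exponential variables are weighted once by the transmitter's posterior and once by the receiver's. Here, however, the two minimizers need not agree. The value of the receiver's minimum is itself the test statistic.

Fix a scheme $P_{UX|S}$ of cost at most $B$. Let $Z=(E_u)_u$ consist of i.i.d. unit exponentials, independent of $S$. Put
$$M_{\rm tx}=\min_u\frac{E_u}{P(u|S)},\qquad M(Z,y)=\min_u\frac{E_u}{P(u|y)} .$$
The causal transmitter takes $U$ to be the minimizer in $M_{\rm tx}$ and draws $X$ from $P_{X|US}$. Given $S$, the minimizer has law $P(\cdot|S)$ and $M_{\rm tx}$ is a unit exponential. So $(S,U,X,Y)$ has its original joint law, and the cost is unchanged. Moreover,
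$$M(Z,Y)\le\frac{E_U}{P(U|Y)}=M_{\rm tx}\,\frac{P(U|S)}{P(U|Y)} .$$
Taking logarithms and expectations,
$$\mathbb E[-\ln M(Z,Y)]\ge\gamma+H(U|S)-H(U|Y)=\gamma+I(U;Y)-I(U;S).$$
Under $P_Z\times P_Y$, the variable $M$ is a unit exponential. The Donsker–Varadhan inequality with $h=-\alpha\ln M$ now gives
$$I(Z;Y)\ge\alpha\,[I(U;Y)-I(U;S)]-\ell(\alpha).$$
Taking the supremum over $\alpha$ and over schemes proves the bound.

*Proof of converse:* Let the state be $(T_1,\ldots,T_n)$, with i.i.d. unit exponential entries, and let $T_*=\min_yT_y$. The *price* of output $y\in\{1,\ldots,n\}$ is $\ln(T_y/T_*)$. An input is a pair $(y,x)$ with $x\ge0$, and it costs $x$. The output is $y$ if $x$ is at least the price of $y$. Otherwise the output is the index of $T_*$. In both cases the cost is at least the price of the actual output.

Consider a strategy with output law $\pi$. Then $T_Y/\pi(Y)\ge\min_yT_y/\pi(y)$, and this minimum is a unit exponential. So $\mathbb E\ln T_Y\ge-\gamma-H(\pi)$. Since $\mathbb E\ln T_*=-\gamma-\ln n$, the strategy costs at least $\ln n-H(\pi)$. As $I(Z;Y)\le\ln n-H(Y|Z)$, we conclude that
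$$C_{\rm c}(B)\le B\quad\text{for all }B. \tag{14}$$

The function $\ell$ is smooth and strictly convex, and $\ell'$ increases from 0 to $\infty$ on $[0,1)$. Choose $\alpha$ with $\ell'(\alpha)=r$. In the non-causal scheme, buy output $y$ at its price with probability
$$\frac{(T_*/T_y)^{1/\alpha}}{\Sigma_n},\qquad\text{where }\ \Sigma_n=\sum_y(T_*/T_y)^{1/\alpha},$$
and take $U=Y$. Let $B_n$ be the cost of this scheme. Then
$$r_n:=C_{\rm nc}(B_n)\ge H(Y|S)=B_n/\alpha+\mathbb E\ln\Sigma_n. \tag{15}$$

The ordered values of $nT_y$ converge, in finite-dimensional distributions, to the arrival times $\zeta_1<\zeta_2<\cdots$ of a unit-rate Poisson process. Keep the $k$ largest terms of $\Sigma_n$, whose sum lies in $[1,k]$. Letting $n\to\infty$ and then $k\to\infty$ gives
$$\liminf_n\mathbb E\ln\Sigma_n\ge\mathbb E\ln\Sigma-\gamma/\alpha,\qquad\text{where }\ \Sigma=\sum_j\zeta_j^{-1/\alpha}.$$

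The variable $\Sigma$ is the classical positive stable sum, with $\mathbb Ee^{-s\Sigma}=\exp(-\Gamma(1-\alpha)s^\alpha)$. If $E$ is an independent unit exponential, this expression equals $P(E/\Sigma>s)$. So $\Gamma(1-\alpha)(E/\Sigma)^\alpha$ is again a unit exponential. Taking its expected logarithm gives $\mathbb E\ln\Sigma-\gamma/\alpha=\ell(\alpha)/\alpha$.

Together with (14), (15) and the first part of the theorem, this yields
$$G(r_n)\le C_{\rm c}(B_n)\le B_n\le\alpha r_n-\ell(\alpha)+o(1)\le G(r_n)+o(1). \tag{16}$$
The function $x\mapsto G(x)-\alpha x+\ell(\alpha)$ is convex, nonnegative, and zero only at $x=r$. Hence $r_n\to r$ and $C_{\rm c}(B_n)\to G(r)$.

Finally, round the prices up to a finite grid, forbid outputs priced above its top, and restrict payments to the grid. Keep as the state only the rounded prices and the index of $T_*$. Prices only rise, so (14) survives. In the non-causal scheme, replace a forbidden choice by the index of $T_*$. Coarsening the state cannot decrease $H(Y|S)$. So for each $n$, a long and fine enough grid preserves (15) to within $1/n$, with $B_n$ the new cost. Thus (16) also holds for finite-alphabet channels. ∎

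**Remark 3:** We have $\ell(\alpha)\sim\pi^2\alpha^2/12$ as $\alpha\to0$, and $\Gamma(1-\alpha)\sim1/(1-\alpha)$ as $\alpha\to1$. It follows that
$$G(r)\sim\frac{3r^2}{\pi^2}\quad(r\to0),\qquad G(r)=r-\ln r-1+\gamma+o(1)\quad(r\to\infty).$$
So the supremum of the non-causal capacity, over channels of causal capacity at most $C$, is
$$(1+o(1))\,\pi\sqrt{C/3}\quad(C\to0),\qquad C+\ln C+1-\gamma+o(1)\quad(C\to\infty).$$
On fading paper, Theorem 2 replaces the square root by a linear function.

**Remark 4:** Taking $\alpha=r/(1+r)$ and using $\Gamma(1-\alpha)\le1/(1-\alpha)$ gives $G(r)\ge r-1-\ln(1+r)$. Now let $(S,Y)$ be any pair with $Y$ finite-valued, and run the first part of the proof with $U=Y$. It expresses $Y$ as a function of $S$ and an independent $Z$, with
$$I(S;Z|Y)=H(Y|S)-I(Z;Y)\le1+\ln(1+H(Y|S)).$$
This is a counterpart of the lemma of [7], with $H(Y|S)$ in place of $I(S;Y)$.

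## 5 Discussion

We return to the question in [5] of when the two capacities per unit cost are equal. Assumption (2) is not needed here, and the output alphabet is arbitrary.

For a joint law $Q$ of state and input with finite cost and $D(Q_S\|P_S)<\infty$, put
$$\rho(Q)=D(Q_Y\|P_0)-D(Q_S\|P_S).$$
This is the number of nats carried per selected symbol in the scheme of [4]. Let $\rho^*$ be the least constant such that $\rho(Q)\le\rho^*\,\mathbb E_Qb(X)$ for all such $Q$. Since $I(U;Y)-I(U;S)\le\sum_uP(u)\rho(P_{SX|U=u})$, we have $\bar C_{\rm c}\le\bar C_{\rm nc}\le\rho^*$.

Apply the threshold strategies of Section 2 to $Q$. Fix $0<\alpha<1$. Let $w$ be a function on the outputs, bounded away from 0 and $\infty$, with $P_0[w]=1$. Use the test function
$$h_t=\alpha\Big(\ln\frac{(1-\alpha)w}{t}\Big)_+ .$$
The output law of strategy $t$ is at least $\sigma_t$ as a measure, and $h_t\ge0$. So its divergence from $P_0$ is at least $\sigma_t[h_t]-P_0[e^{h_t}-1]$. Direct integration gives
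$$\int_0^\infty(e^{h_t}-1)\,dt=\alpha w .$$
Dropping the positive part in $h_t$ gives
$$\int_0^\infty\sigma_t[h_t]\,dt\ge\alpha\big(Q_Y[\ln w]+\ln(1-\alpha)-D(Q_S\|P_S)+1\big).$$
Suppose $\bar C_{\rm c}<\infty$. Using (4) and (5), and optimizing over $w$, we obtain
$$\bar C_{\rm c}\,\mathbb E_Qb(X)\ge\alpha\big(\rho(Q)+\ln(1-\alpha)\big).$$
Now divide by the cost, let $\rho(Q)\to\infty$, and then let $\alpha\to1$. This proves the following, whose conclusion is immediate when $\bar C_{\rm c}=\infty$.

**Theorem 4.** *Suppose there are laws $Q_k$ of positive cost with $\rho(Q_k)\to\infty$ and $\rho(Q_k)/\mathbb E_{Q_k}b(X)\to\rho^*$. Then $\bar C_{\rm c}=\bar C_{\rm nc}=\rho^*$.*

The condition places no restriction on the shape of the state law. It covers both Gaussian examples of [5], with unit noise variance and energy as the cost.

- For complex fading, $Y=HX+N$, condition the state on $|H|^2\ge g$ and send $X=a/H$. Let $a\to\infty$, and then let $g$ increase to $\operatorname{ess\,sup}|H|^2$. The ratio tends to $\operatorname{ess\,sup}|H|^2$.
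- For real dirty paper with $S\sim\mathcal N(0,\kappa)$, send $X=a$ and shift the mean of $S$ to $\kappa a$. Then $\rho=a^2/2$ and the ratio is $1/2$.

In each case the limiting ratio is $\rho^*$. This is because data processing and convexity give $\rho(Q)\le\mathbb E_Q\,D\big(P_{Y|XS}(\cdot|X,S)\,\|\,P_{Y|XS}(\cdot|0,S)\big)$.

Thus foresight can improve the capacity per unit cost only when near-optimal pulses carry a bounded number of nats. In that case the gain is at most a factor of two on fading paper, and it can be infinite on dirty paper.

## Appendix: Proof of Lemma 1

Let $m=\max V$, $F(a)=P(V\le a)$ and $A(a)=\mathbb E\max(V,a)$. The functions $A$ and $\tau$ are Lipschitz, with $A'=F$ and $\tau'=F/a$ almost everywhere. For $a\ge m$ we have $\Lambda(a)=0$ and $e^{2\tau(a)}=a^2$. Substituting $t=e^{2\tau(a)}$ and integrating by parts,
$$\int_0^\infty\Lambda(a(t))\,dt=t_0\Lambda(0)+\int_0^m\Lambda\,d(e^{2\tau})=-\int_0^me^{2\tau}\Lambda'\,da=\frac{m^2-t_0}2-\int_0^m\frac{Fe^{2\tau}}A\,da .$$
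Also $\mathbb EV^2=m^2-2\int_0^maF(a)\,da$. The lemma is therefore equivalent to
$$\int_0^mF(a)\Big(\frac{e^{2\tau(a)}}{A(a)}-a\Big)da\ge0. \tag{17}$$

Define $K_v(a)=a^2\ln(v/a)+a^2-av$, so that $K_v'(a)=2a\ln(v/a)+a-v$. The inequalities $e^x\ge1+x$ and $\ln x\le x-1$ give
$$\frac{e^{2\tau}}A-a=a\Big(e^{2(\tau-\ln a)-\ln(A/a)}-1\Big)\ge2a(\tau-\ln a)-(A-a)=\mathbb E\big[K_V'(a)\,1\{V>a\}\big].$$

Let $\tilde V$ be an independent copy of $V$, so that $F(a)=P(\tilde V\le a)$. Since $K_v(v)=0$, the left side of (17) is at least
$$\mathbb E\Big[1\{\tilde V<V\}\int_{\tilde V}^VK_V'(a)\,da\Big]=-\mathbb E\big[1\{\tilde V<V\}\,K_V(\tilde V)\big].$$
This is nonnegative, because $K_v(a)=a^2\big(\ln(v/a)+1-v/a\big)\le0$. ∎
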